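\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\eop{\hfill$\Box$}
\def\E{\mathbf{E}}
\def\AItl{AI$\xi^{tl}$}

\title{\bf The Factor $2^l$ in Time Bounded Universal Artificial Intelligence is Asymptotically Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter's agent \AItl\ matches all provably valid programs of length $l$ and time $t$ by running all of them, at a cost of order $2^lt$ per cycle. Weighted majority pays the same price. We prove, without complexity assumptions, that over an unbounded lifetime this cost is optimal up to a constant factor in both cases. The programs are Turing machines which keep their tapes between cycles and run under a clock of $t$ steps, and $l,t$ are sufficiently large.

First, a randomized predictor of binary sequences can have vanishing average regret against all these programs with $O(2^lt)$ steps per cycle, but not with $c\,2^lt$ steps, for a constant $c>0$. The regret rate we force is positive, though doubly exponentially small in $l$.

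Second, an agent which is effectively at least as intelligent as the provably valid programs, and never overrates its outputs, needs $\Omega(2^lt)$ steps per cycle. This holds for every universal machine, given binary outputs and credits, a bounded horizon, a large enough proof length, and $t$ at least a constant times $l$.

Both lower bounds hold for amortized time, after any setup time, and for any number of tapes.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{The price of universality:}
The main theorem of Hutter \cite{Hut00} provides a computable counterpart \AItl\ of the universal agent AI$\xi$. Every program of length at most $l$ gets $t$ steps per cycle to propose an output and to claim a value for it. Only programs which provably never claim too much take part, and the highest claim wins. The resulting agent dominates every participant in the {\it effective intelligence order}. It uses $O(2^lt)$ steps per cycle. A ``democratic'' vote, which weights programs by their past success, costs as much.

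The outlook of \cite{Hut00} poses the task of removing the factor $2^l$ while keeping universality. There are reasons for hope. In universal search for provably correct programs, a similar factor can be traded for an additive constant \cite{Hut02}. In learning with experts, one consultation per cycle suffices for vanishing average regret \cite{ACFS02}. Moreover, the programs are no black boxes. Their code is known, and an agent may study it for as long as it likes before the first cycle.

We show that the factor nevertheless stays, if the guarantee is to hold over an unbounded lifetime. For clocked programs and large $l,t$, the optimal time per cycle is $\Theta(2^lt)$ for each of the following tasks.
\begin{itemize}
\item Predict every binary sequence asymptotically as well as each single program, with randomization allowed (Theorem 1).
\item Dominate the provably valid programs in the effective intelligence order without overrating one's own outputs (Theorem 2). Here outputs and credits are binary, the horizon is bounded, $t\geq c_0l$, and the admitted proof length is sufficiently large.
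\end{itemize}
The hard instances are extremely long, and the regret rate forced in Theorem 1 is extremely small. Section \ref{secOut} discusses these limits.

\paragraph{Main idea:}
The programs of \cite{Hut00} are {\it incremental}: they carry their work tapes from cycle to cycle. To consult such a program one must have kept it up to date. We construct about $2^l$ specialists, each of which watches the common input on about $t$ time scales of its own. On each scale a specialist looks for a relation between two consecutive stretches of input. If the relation is present, it predicts a block of bits perfectly.

A system can notice the relation only by fetching, after the first stretch, much information which it handled during that stretch. A memory access serves this purpose on one scale only. So the costs of all $\Theta(2^lt)$ scales add up. A faster system neglects some pair of stretches, and we plant the relation there.

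\paragraph{Contents:}
{\it Section \ref{secModel}} fixes the machine model. {\it Section \ref{secF}} constructs the relation, and {\it Section \ref{secSpec}} the specialists. {\it Section \ref{secMiss}} proves that a fast system overlooks one instance of the relation. {\it Sections \ref{secSP}} and {\it \ref{secOrd}} derive the two theorems. {\it Sections \ref{secOut}} and {\it \ref{secCon}} contain limitations and conclusions.

\paragraph{History \& References:}
The upper bounds go back to Hutter00 \cite{Hut00} and Littlestone and Warmuth94 \cite{LW94}. The survey \cite{Hut09} points to \cite{Hut02} as a way to exchange $2^l$ for an additive constant. Our bounds allow any additive constant, so no such exchange preserves the guarantee of \AItl\ in the setting of Theorem 2.

The closest lower bounds we know are those of Hazan and Koren16 \cite{HK16}. For $N$ experts given by oracles, the {\it total} time needed to reach small average regret is about $\sqrt N$ with an optimization oracle, compared with about $N$ without one. Such a cost is paid once and does not limit the time per cycle in the long run. Blum94 \cite{Blu94} proved hardness of online learning under a cryptographic assumption. Srinivas et al.\ \cite{SWXZ22} bound memory size rather than time. We know of no earlier unconditional bound of order $N$ per cycle for explicitly given experts.

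Our tools have the following sources. Counting overlaps between adjacent time intervals is the method of Cook and Aanderaa69 \cite{CA69}, developed for the cell-probe model by P\u atra\c scu and Demaine06 \cite{PD06}. Aanderaa74 \cite{Aan74} used separated time scales to show that more tapes help. The Bloom filter simulation in Section \ref{secMiss} is Lemma 3 of P\u atra\c scu and Thorup11 \cite{PT11}. The inner product estimate is that of Chor and Goldreich88 \cite{CG88}, and generators which fool communication protocols appear in \cite{INW94}. Our auxiliary code follows the recursive scheme of \cite{GDP73,Spi96} and uses the monotone expanders of Bourgain and Yehudayoff13 \cite{BY13}. Passing to a history after which $\xi$ has almost nothing left to learn is an idea found in Orseau10 \cite{Ors10}.

\section{Machines, Programs and Memory Traffic}\label{secModel}

\paragraph{Machines:}
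A {\it machine} is a Turing machine with any finite number of binary work tapes. In a step, one head chosen by the finite control reads, writes and moves. A randomized machine may also toss a fair coin. Every fixed multitape machine fits this format with constant slowdown. The free choice of the number of tapes lets us interleave many machines with constant overhead, as the time bound of \cite{Hut00} presumes.

In cycle $k$ a machine computes, writes an output, and then receives an input. Its tapes persist. It has {\it amortized time} $T$ if its first $k$ cycles take at most $Tk+O(1)$ steps, for all inputs and coin tosses. The $O(1)$ absorbs any setup time.

\paragraph{Programs:}
A {\it program} is a prefix code of a deterministic machine, followed by an arbitrary parameter string which the machine finds on a tape. There are fewer than $2^{l+1}$ programs of length at most $l$. As in \AItl, they are run under a clock. A program which exceeds $t$ steps in a cycle is switched off and outputs zeros from then on. We call the resulting class $P_{lt}$. Our specialists never exceed the clock on the inputs we use.

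\paragraph{Memory traffic:}
The lower bounds hold in a stronger model, in which computation is free. A {\it probe algorithm} has a memory with cells and addresses of $\beta$ bits, and a register of $s\geq\beta$ bits. Its next operation is an arbitrary function of the register, the cycle number and an infinite random string. An operation changes the register, writes output, receives the input into the register, or {\it probes} a cell, i.e.\ reads it into the register or overwrites it. The initial contents are arbitrary but fixed.

A system has {\it traffic at most $T$} if, for all large $k$, its first $k$ cycles are reproduced on all inputs by a probe algorithm with
\begin{equation}\label{traffic}
 \mbox{at most }\ Tk/\beta\ \mbox{ probes},\qquad \beta\to\infty,\qquad s=o(k)\qquad(k\to\infty).
\end{equation}
The algorithm may depend on $k$ in any way. Thus $T$ bounds the average number of bits moved to or from memory per cycle.

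\paragraph{Lemma 1:}
{\it A machine with amortized time $T>0$ has traffic at most $7T$.}

\medskip\noindent{\it Proof.}
Cut the tapes into pages of $\beta=\lceil\sqrt k\rceil$ bits and store each page in a cell. The register holds the control state, the head positions, the number of coins used, and three consecutive pages of each tape. Hence $s=O(\sqrt k)$. When a head leaves its three pages, write them back and load the three pages centered at the head. This takes six probes, and that head must make at least $\beta$ moves before it happens again. The total is at most $6(Tk+O(1))/\beta$. \eop

\section{A Relation that Needs Much Communication}\label{secF}

We need a function of two strings which a machine computes in linear time, and whose value looks random unless much information passes between the strings. It is built from a linear code. Arithmetic on vectors is modulo 2, and $|x|$ is the number of ones in $x$.

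\paragraph{Monotone patterns:}
A {\it pattern} is a set of positions in a matrix. A {\it chain} is a pattern which can be listed with strictly increasing row and column indices. A pattern is {\it $d$-monotone} if it is a union of $d$ chains. A matrix is $d$-monotone if the pattern of its ones is.

A chain is determined by two bit masks, which mark its rows and its columns. Given the masks of $d$ disjoint chains, a machine multiplies a vector by the corresponding matrix, or by its transpose, in $O(d)$ sweeps. For constant $d$, both the description and the time are linear in the dimensions.

For a set $V$ of columns, let $\Gamma(V)$ be the set of rows in which the pattern meets $V$. We use the following theorem \cite{BY13}.
\begin{quote}
There are constants $d_0$ and $\lambda>1$ such that for every $n$ some $d_0$-monotone $n\times n$ pattern satisfies $|\Gamma(V)|\geq\lambda|V|$ whenever $|V|\leq n/2$.
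\end{quote}
(For the finitely many small $n$ one takes the full pattern.) We may assume that the pattern contains the diagonal. A composition of chains is a chain. So the $j$-fold composition of the pattern is $d_0^j$-monotone and satisfies
\begin{equation}\label{expand}
 |\Gamma(V)|\;\geq\;\min\{\lambda^j|V|,\;n/2\}\qquad\mbox{for all }V.
\end{equation}

\paragraph{Lemma 2:}
{\it There is an integer $\kappa$ such that the following holds with $R:=64\kappa$. For every $m=\kappa n$, where $n$ is a power of $32$, there are an $m\times Rm$ matrix $G$ and a self-delimiting advice string of length at most $m/20$ such that
\begin{equation}\label{dist}
 |G^{\sf T}\sigma|\;\geq\;8m\qquad\mbox{for all }\sigma\neq0,
\end{equation}
and one fixed machine computes $Gu$ from $u$ and the advice in $O(m)$ steps. The advice is computable from $m$ and begins with $n$ in unary.}

\medskip\noindent{\it Proof.}
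Let $n\geq32$ be a power of 32. We construct two $O(1)$-monotone matrices and then combine them recursively.

{\it Step 1: an $(n/32)\times n$ matrix $A_n$ with $A_nx\neq0$ for $0<|x|\leq\alpha n$, where $\alpha>0$ is a constant.}
Fix $j$ so large that $\Lambda:=\lambda^j/64$ and $d:=64d_0^j$ satisfy $\Lambda\geq1$ and $d^42^{-\Lambda}\leq1/65$. Put $\alpha:=1/(128\Lambda)$. For $n=32$ the requirement is empty. For larger $n$, place 64 copies of the pattern (\ref{expand}) of size $n/64$ side by side. The result is $d$-monotone. Any $V$ has at least $|V|/64$ columns in one copy, so $|\Gamma(V)|\geq\Lambda|V|$ for $|V|\leq\alpha n$.

Fill the pattern with independent fair bits, and call the matrix $A'$. Call two columns adjacent if they share a row of the pattern. This graph has degree at most $d^2$. A connected set of $a$ columns is traced by a walk of length $2(a-1)$, so there are at most $nd^{4a}$ such sets. Call a nonempty connected set $V$ {\it bad} if $|V|\leq\alpha n$ and its columns in $A'$ sum to zero. The sum is zero with probability $2^{-|\Gamma(V)|}$. Hence the expected number of bad sets is at most
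\[
 n\sum_{a\geq1}(d^42^{-\Lambda})^a\;\leq\;n/64.
\]
Fix $A'$ with at most $n/64$ bad sets, and mark one column in each. Append $n/64$ rows which read off the marked coordinates in increasing order, padded with zero rows. This adds one chain and gives $A_n$. If $0<|x|\leq\alpha n$ and $A'x=0$, then every connected component of the support of $x$ is bad, because different components meet disjoint rows. So $x$ has a one in a marked coordinate, and $A_nx\neq0$.

{\it Step 2: a $32n\times2n$ matrix $B_n$ with $|B_nx|\geq4n$ for $|x|\geq\alpha n$.}
Take the pattern (\ref{expand}) of size $2n$, now with a constant $j$ such that $\lambda^j\alpha\geq1$. Stack 16 copies and fill them with independent fair bits. For $|x|\geq\alpha n$, at least $16n$ coordinates of $B_nx$ are independent fair bits. By Hoeffding's inequality, $|B_nx|<4n$ has probability at most $e^{-2n}$. There are only $2^{2n}$ vectors $x$, so a suitable $B_n$ exists.

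{\it Step 3: recursion.}
Let $M_1$ repeat a bit 32 times, and define the $32n\times n$ matrix $M_n$ by
\[
 M_nx\;:=\;B_n\,(x,\;M_{n/32}A_nx).
\]
We show by induction that $|M_nx|\geq4n$ for $x\neq0$. Either $|x|\geq\alpha n$, or $A_nx\neq0$ and then $|M_{n/32}A_nx|\geq n/8\geq\alpha n$. In both cases Step 2 applies. The transpose is given by
\[
 M_n^{\sf T}u\;=\;u'+A_n^{\sf T}M_{n/32}^{\sf T}u''\qquad\mbox{with}\qquad(u',u'')=B_n^{\sf T}u.
\]
Keep the vectors $u'$ on a stack. Let the advice consist of $n$ in unary and the masks in their order of use. The sizes decrease geometrically, so time and advice length are $O(n)$. The matrices can be found by exhaustive search.

Choose $\kappa$ so that the advice has length at most $\kappa n/20$. Form the block diagonal matrix with $\kappa$ blocks $M_n^{\sf T}$, and let $G$ consist of $2\kappa$ copies of it side by side. Then $G$ has $64\kappa m$ columns, and $|G^{\sf T}\sigma|\geq2\kappa\cdot4n=8m$ for $\sigma\neq0$. \eop

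\paragraph{The function $F$:}
From now on $m$ is one of the values of Lemma 2. Let $a=(a_1,\dots,a_r)$ and $b=(b_1,\dots,b_r)$ be lists of $r\geq1$ vectors with $Rm$ bits each. With $\wedge$ denoting the bitwise product, put
\begin{equation}\label{defF}
 F(a,b)\;:=\;G\,(a_1\wedge b_1+\dots+a_r\wedge b_r)\;\in\;\{0,1\}^m.
\end{equation}
Given the advice, a machine computes $F$ in $O(rm)$ steps.

\paragraph{Lemma 3:}
{\it Let $a,b$ be independent and uniform. Alice holds $a$, and Bob holds $b$ and a string $g\in\{0,1\}^m$. They may use public and private coins. They exchange at most $2rm$ bits, and then Bob accepts or rejects. The acceptance probabilities for $g=F(a,b)$ and for an independent uniform $g$ differ by at most $2^{-m}$.}

\medskip\noindent{\it Proof.}
Fix all coins. The indicator of acceptance is a sum of at most $2^{2rm}$ products $\phi(a)\psi(b,g)$ of $0/1$-valued functions, one for each transcript. Expand
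\[
 \psi(b,g)=\sum_{\sigma\in\{0,1\}^m}\psi_\sigma(b)(-1)^{\sigma\cdot g},\qquad|\psi_\sigma(b)|\leq1.
\]
For uniform $g$ only $\sigma=0$ contributes to the expectation. For $g=F(a,b)$ there are the additional terms
\[
 \E\big[\phi(a)\,\psi_\sigma(b)\,(-1)^{\sigma\cdot F(a,b)}\big],\qquad\sigma\neq0.
\]
By (\ref{dist}), $\sigma\cdot F(a,b)$ is the inner product of $a$ and $b$ on $\nu\geq8rm$ of their coordinates. Fix the other coordinates. The Hadamard matrix of order $2^\nu$ has operator norm $2^{\nu/2}$, so the term has absolute value at most $2^{-\nu/2}\leq2^{-4rm}$. Summing over $\sigma$ and the transcripts gives at most $2^{2rm+m-4rm}\leq2^{-m}$. \eop

\section{The Specialists}\label{secSpec}

\paragraph{The timetable:}
Fix integers $N,\tau\geq1$. There will be $N$ specialists with $\tau$ time scales each. Time is divided into {\it rounds} $\circ$ of $Rm$ cycles and {\it tests} $\bullet$ of $m$ cycles. Their order is the word $W_N$, defined by $W_0:=\circ$ and
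\begin{equation}\label{table}
 W_{i,0}:=(W_{i-1})^\tau,\qquad
 W_{i,j}:=W_{i,j-1}\;W_{i,j-1}\;(W_{i-1})^{2^j}\;\bullet,\qquad
 W_i:=W_{i,\tau}
\end{equation}
for $1\leq i\leq N$ and $1\leq j\leq\tau$. Powers denote repetition. A {\it block} is a node in the derivation tree of $W_N$. Any two blocks are nested or disjoint.

A block $v$ of type $W_{i,j}$ with $j\geq1$ is a {\it task}, and $i$ is its {\it owner}. By (\ref{table}) it consists of a first part, a second part, a {\it pause} $(W_{i-1})^{2^j}$, and its own test. Let $I_v$ be the cycles of the first part and $J_v$ all remaining cycles of $v$.

One input bit arrives in each cycle. The {\it operand} $a_v$ is the list of inputs of all rounds which lie in the $W_{i,0}$-blocks of the first part. The operand $b_v$ is formed in the same way from the second part. Each has $r_v$ rounds, say. We put $F_v:=F(a_v,b_v)$. Bits received during tests belong to no operand.

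\paragraph{Counting:}
Let $D_i$ be the number of rounds in $W_i$, and $D:=D_N$. By induction on $j$, the word $W_{i,j}$ has $2^j(\tau+j)D_{i-1}$ rounds. Hence
\begin{equation}\label{count}
 D_i=2\tau2^\tau D_{i-1},\qquad D\leq2^{2N\tau},\qquad r_v=2^{j-1}\tau D_{i-1}.
\end{equation}
Each round lies in exactly one $W_i$-block. So there are $2^{\tau-j}D/D_i$ tasks of type $W_{i,j}$, and their $r_v$ sum to $D/4$. Summing over all types gives
\begin{equation}\label{sumr}
 \sum_vr_v\;=\;N\tau D/4.
\end{equation}
Induction over (\ref{table}) also shows that $W_N$ has fewer tests than rounds.

\paragraph{Phases:}
A {\it phase} of size $m$ is a string made of a header and a body. The header is $1^N01^\tau0$, followed by the advice of Lemma 2. The body is any string with one bit for each cycle of $W_N$. For large $m$ the header has at most $m/10$ bits. If the phase follows a fixed prefix, then for large $m$ its last cycle $k$ satisfies
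\begin{equation}\label{length}
 m\;\leq\;k\;\leq\;2RDm.
\end{equation}

\paragraph{Lemma 4:}
{\it There are a constant $c_1$ and a deterministic machine with a parameter $i$, written $p_i$, which completes every cycle on every input and has the following property. Let $1\leq i\leq N$, and let the input be a sequence of phases with the same $N,\tau$ and with sizes $m\geq m_0(N,\tau)$. Then $p_i$ takes at most $c_1\tau$ steps per cycle, and outputs $F_v$ during the test of every task $v$ which it owns.}

\medskip\noindent{\it Proof.}
The machine stores the header as it arrives. While the advice comes in, it spends one step per cycle on preparing its timetable. This is the word $W_N$, with marks for its own $W_{i,0}$-blocks, pauses and tests, together with the list of its $r_v$ in unary. The work is bounded in terms of $N$ and $\tau$, and the advice has at least $m/\kappa$ bits. So the timetable is ready in time if $m\geq m_0(N,\tau)$. In the body, sweeps over the unary number $m/\kappa$ locate the ends of rounds and tests in $O(1)$ steps per cycle.

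During the rounds of its $W_{i,0}$-blocks, $p_i$ appends the input to a tape. It records nothing else. When the pause of one of its tasks $v$ begins, the last $2r_v$ recorded rounds are therefore $a_v$ and $b_v$. It walks back over them, computes $F_v$, and returns its heads. This takes $O(r_vm)$ steps. By (\ref{count}), the pause lasts at least $2^jD_{i-1}Rm=2r_vRm/\tau$ cycles, and it contains no other duty of $p_i$. So $O(\tau)$ steps per cycle suffice. They are counted off on the unary number $\tau$.

During the test, $p_i$ outputs the result bit by bit. In all other cycles, and whenever the input is malformed or a result is not ready, it outputs 0. After a phase it starts afresh, using end markers to disregard the old tape contents. \eop

\section{A Fast System Misses a Test}\label{secMiss}

A {\it predictor} outputs a bit $y_k$ in cycle $k$ and then receives a bit $z_k$. It errs if $y_k\neq z_k$. We say that task $v$ is {\it planted} if the body is uniformly random, except that the bits in the test of $v$ are replaced by $F_v$.

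\paragraph{Lemma 5:}
{\it Fix $N$, $\tau$ and a finite prefix, and put $T:=N\tau/(100R)$. For each large $m$, let the prefix be followed by a phase of size $m$ which ends in cycle $k$. Let $S_m$ be a probe algorithm which predicts these $k$ bits and obeys (\ref{traffic}). Then for every sufficiently large $m$ there is a task $v$ such that, when $v$ is planted, $S_m$ errs with probability at least $1/3$ in each cycle of the test of $v$.}

\medskip\noindent
The proof takes the next three paragraphs. We write $\Pi:=Tk/\beta$ for the bound on the number of probes.

\paragraph{Choice of the task:}
Let $X_v$ be the number of cells which are probed both in $I_v$ and in $J_v$. For each such cell, charge its first probe in $J_v$ to $v$. The preceding probe of that cell lies in $I_v$. So $v$ is the smallest block which contains the times of both probes. Hence no probe is charged twice, and $\sum_vX_v\leq\Pi$ in every run.

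Take expectations for a {\it uniform} body, with nothing planted. By (\ref{sumr}) and (\ref{length}), some task $v$ satisfies
\begin{equation}\label{overlap}
 \beta\,\E X_v\;\leq\;r_v\cdot\frac{4Tk}{N\tau D}\;\leq\;\frac{8RT}{N\tau}\,r_vm\;=\;0.08\,r_vm.
\end{equation}
We fix this $v$.

\paragraph{The protocol:}
Alice holds $a_v$. Bob holds $b_v$ and the input $g$ of the test of $v$. Public coins supply the random string of $S_m$ and the body before $I_v$, so both players know the configuration at the start of $I_v$. Private coins supply the remaining inputs in $I_v$ for Alice and in $J_v$ for Bob. Further public coins define a uniformly random hash function from addresses to $\{1,\dots,H\}$, where $H:=\lceil\Pi\sqrt\beta\,\rceil$.

Alice simulates $I_v$. She sends the final register, and a table of $H$ bits which marks the hash values of the cells she probed. Bob then simulates $J_v$. When he first needs a cell, he looks up its hash value. If it is unmarked, Alice has not touched the cell, and he knows its content. Otherwise he sends a flag bit and the address, and Alice returns the content. Such a request costs at most $3\beta$ bits. A last flag bit ends the exchange.

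The simulation is exact, so the probed cells do not depend on the hash function. A cell which Alice did not probe is marked with probability at most $\Pi/H$. The expected number of unnecessary requests is thus at most $\Pi^2/H\leq\Pi/\sqrt\beta$. For uniform $g$, (\ref{overlap}) bounds the expected communication by
\[
 s+H+3\beta\Big(\E X_v+\frac{\Pi}{\sqrt\beta}\Big)+1
 \;\leq\;0.24\,r_vm+s+\frac{4Tk}{\sqrt\beta}+2.
\]
The last three terms are $o(m)$ by (\ref{traffic}) and (\ref{length}). For large $m$ the total is therefore at most $r_vm/4$.

\paragraph{The error probability:}
Fix a cycle in the test of $v$. Cut the protocol off if it would exceed $2r_vm$ bits. Bob accepts if it was cut off, or if $S_m$ predicts the fixed cycle correctly.

For uniform $g$, the first event has probability at most $1/8$ by Markov's inequality. In the full run, the second has probability $1/2$, since the bit to be predicted is independent of the past. So Bob accepts with probability at most $5/8$. By Lemma 3, he accepts with probability at most $5/8+2^{-m}\leq2/3$ when $g=F_v$. But this is the planted case, and Bob accepts whenever the prediction of $S_m$ is correct. This proves Lemma 5. \eop

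\section{Sequence Prediction}\label{secSP}

\paragraph{Universal predictors:}
Let $E_k(S,z)$ be the expected number of errors of a predictor $S$ on the first $k$ bits of a fixed sequence $z$. In \cite{Hut00} the predictor is only told whether it was right, but for bits this is the same information. We call $S$ {\it universal for $P_{lt}$} if
\[
 \limsup_{k\to\infty}\frac{E_k(S,z)-E_k(p,z)}{k}\;\leq\;0\qquad\mbox{for all $z$ and all }p\in P_{lt}.
\]
This notion refers neither to $\xi$ nor to proofs, and it demands no rate of convergence. The sequence does not react to the coins of $S$.

\paragraph{The upper bound:}
We check that weighted majority can be run in bounded time per cycle. We use \cite[Theorem 2.2]{CL06}: for $n$ experts and losses in $[0,1]$, choosing an expert with probability proportional to $\exp(-\eta\cdot\mbox{past loss})$ gives expected regret at most $(\ln n)/\eta+\eta K/8$ in $K$ trials.

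Run all $n<2^{l+1}$ programs on separate tapes, at a cost of $O(nt)$ steps per cycle. Divide time into epochs $j=j_0,j_0+1,\dots$, where epoch $j$ has $2j^2$ segments of $j$ cycles. In each epoch start two copies of the above rule with $\eta=1/j$, one for the odd and one for the even segments. A segment is one trial. The chosen program is followed throughout it, and the loss of a program is its fraction of errors.

Errors are tallied in unary. Each copy does its arithmetic while the other copy's segment runs. Converting the tallies to binary takes $O(nj)$ steps. Updating the totals, and sampling to within total variation distance $1/j$, takes time polynomial in $\log j$ for fixed $n$. For large $j_0$, $O(n)$ steps per cycle thus suffice. The regret in epoch $j$ is $O(lj^2)$, including rounding, while the epoch has $2j^3$ cycles. The last, unfinished epoch is a vanishing fraction of the elapsed time. So this predictor is universal.

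\paragraph{The lower bound:}
Let $c_2\geq2$ bound the code length of the machine of Lemma 4, and put
\[
 N:=2^{l-c_2},\qquad\tau:=\lfloor t/c_1\rfloor.
\]
Code $i$ with $l-c_2$ bits. Then $p_1,\dots,p_N$ belong to $P_{lt}$, and the clock never stops them on the inputs of Lemma 4. Let $S$ have traffic at most $N\tau/(100R)$.

We build $z$ phase by phase. Suppose $k_0$ bits have been fixed. Take a large $m\geq m_0$, plant the task $v$ of Lemma 5, and let $i$ be its owner. We compare $S$ with $p_i$ up to the last cycle $k$ of the new phase.
\begin{itemize}
\item On the prefix and the header, $S$ gains at most $k_0+m/10$.
\item Each body bit outside the test of $v$ is fair and independent of the past. Both predictors err on it with probability $1/2$.
\item In the test of $v$, $p_i$ makes no error, and $S$ makes at least $m/3$ in expectation.
\end{itemize}
For $m\geq30k_0$ the expected difference is at least $m/5$. By (\ref{length}), some fixed body therefore achieves
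\begin{equation}\label{gap}
 E_k(S,z)-E_k(p_i,z)\;\geq\;\frac m5\;\geq\;\frac{k}{10RD}.
\end{equation}
Append this phase and continue. One index $i$ occurs infinitely often. By (\ref{count}), $10RD\leq2^{2^lt}$ for large $l,t$.

If $S$ is a machine with bounded amortized time, then $E_k(S,z)$ is a rational number which can be computed from the first $k$ bits. A phase satisfying (\ref{gap}) can then be found by search, so $z$ is computable. Together with Lemma 1 we have proved the following.

\paragraph{Theorem 1 (democratic vote):}
{\it There are constants $c_0$ and $c>0$ such that for all $l,t\geq c_0$:
\begin{enumerate}
\item[(i)] Some randomized machine with $O(2^lt)$ steps per cycle, after a finite setup, is universal for $P_{lt}$.
\item[(ii)] No randomized predictor $S$ with traffic at most $c\,2^lt$ is universal for $P_{lt}$. There are a sequence $z$ and a program $p\in P_{lt}$ with
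\[
 \limsup_{k\to\infty}\frac{E_k(S,z)-E_k(p,z)}{k}\;\geq\;2^{-2^lt}\;>\;0.
\]
This applies to every randomized machine with amortized time at most $(c/7)\,2^lt$, and then $z$ can be chosen computable.
\end{enumerate}}

\section{The Effective Intelligence Order}\label{secOrd}

\paragraph{Claims and soundness:}
We recall the setting of \cite{Hut00}. Outputs $y_k$ are bits, and the input $x_k\in\{0,1\}$ is the credit. Dots mark the actual history. Environments $q$ are programs for a fixed universal chronological machine $U$ and have weight $2^{-l(q)}$. We assume that the horizon satisfies $1\leq h_k\leq h$ for a constant $h$. The unnormalized expected credit of a policy $p$ is
\begin{equation}\label{credit}
 C_k(p\,|\,\dot y\dot x_{<k})\;:=\sum_{q:\,q(\dot y_{<k})=\dot x_{<k}}2^{-l(q)}\,(x_k+\dots+x_{k+h_k-1}),
\end{equation}
where the credits arise from the interaction of $p$ and $q$ after the history. An environment which stalls within the horizon may be counted with the credit paid so far, or with zero. Our proof covers both conventions.

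An {\it extended} program or system reads the history $\dot y\dot x_{<k}$, which need not agree with its own earlier proposals. It deterministically writes a claim $w_k$, as a binary fraction, and a proposal $y_k$. It is {\it valid} if its claim never exceeds its own value (\ref{credit}). The order $S\succeq^cp$ means that $S$ claims at least as much as $p$ on every history. Let $P_{lt}(l_P)$ consist of the extended programs in $P_{lt}$ whose validity has a proof of length at most $l_P$. The formal system is assumed to be correct, to contain Peano arithmetic, and to prove that $U$ simulates machines correctly.

Some honesty must be required of $S$, since otherwise it could always claim $h$. We require less than validity. Call $S$ {\it sound} if on every history $w_k\leq C_k(p\,|\,\dot y\dot x_{<k})$ holds for {\it some} policy $p$ which begins with the proposal of $S$. The agent \AItl\ is sound, because it copies claim and proposal from a valid program, or claims 0.

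Dominating the claims does not by itself force $S$ to imitate any program. The system might justify a different proposal by environments which the programs ignore. We will find histories on which these environments have too little weight.

\paragraph{Specialists with claims:}
Let $N$ be a power of 2. Run $p_i$ with the past {\it outputs} $\dot y_1\dot y_2\dots$ as its input sequence. Call a cycle an {\it $i$-question} if $p_i$ regards it as the first cycle of one of its own tests. Let $q_i$ be the environment which performs the same computation and pays credit 1 exactly in those $i$-questions where $\dot y_k$ equals the output of $p_i$. It is total, and for a constant $c_U$ its weight is at least
\[
 \gamma\;:=\;2^{-2\log_2N-c_U}.
\]
The extended program $\hat p_i$ always proposes the output of $p_i$. It claims $\gamma$ if the following three conditions hold, and 0 otherwise.
\begin{itemize}
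\item The current cycle is an $i$-question.
\item All earlier credits were 0.
\item In all earlier $i$-questions, the actual output differed from the output of $p_i$.
\end{itemize}
Under these conditions $q_i$ is consistent with the history and pays 1 for the proposal. Credits are nonnegative, so $\hat p_i$ is valid, with or without the clock. This argument can be carried out in the formal system.

The program $\hat p_i$ has length $\log_2N+O(1)$, as it obtains $\gamma$ from the length of its parameter. On phases it takes $O(\tau+\log N)$ steps per cycle. Hence, for a constant $c_0$ and all $l\geq c_0$ and $t\geq c_0l$, we can choose $N=2^{l-O(1)}$ and $\tau=\Omega(t)$ such that no $\hat p_i$ exceeds length $l$ or, on phases, time $t$. For sufficiently large $l_P$, all $\hat p_i$ lie in $P_{lt}(l_P)$.

\paragraph{A history which fixes the proposals:}
Let $S$ be sound, with $S\succeq^c\hat p_i$ for all $i$. Let $\cal Y$ be the set of finite concatenations of phases, of sizes $m\geq\max\{m_0,h\}$, in which the test of every task $v$ begins with the {\it complement} of the first bit of $F_v$. For an output string $y$, let $f(y)$ be the total weight of the environments which answer all of $y$ with credits 0. Extending $y$ cannot increase $f(y)$. Choose $y^0\in\cal Y$ with
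\begin{equation}\label{lock}
 f(y^0)\;<\;\inf_{y\in\cal Y}f(y)+\gamma/h.
\end{equation}

\paragraph{Lemma 6:}
{\it Let $y$ extend $y^0$ and be a prefix of an element of $\cal Y$, and let the next cycle $k$ begin the test of a task $v$. On the history with outputs $y$ and all credits $0$, the system $S$ proposes the first bit of $F_v$.}

\medskip\noindent{\it Proof.}
The owner of $v$ claims $\gamma$ on this history, so $S$ claims at least $\gamma$. Suppose that $S$ proposes the other bit. Take any policy $p$ which begins with that bit. Let $y'$ be $y$ followed by the $h_k$ outputs which $p$ produces if all credits remain 0. As $h_k\leq m$, these outputs lie inside the test. The set $\cal Y$ constrains only the first bit of a test, so $y'$ is again a prefix of an element of $\cal Y$. Now (\ref{lock}) gives $f(y)-f(y')<\gamma/h$.

The environments in (\ref{credit}) have total weight $f(y)$. Those counted in $f(y')$ pay nothing to $p$ within the horizon, and each of the others pays at most $h$. So the value of $p$ is less than $\gamma$. Since $p$ was arbitrary, this contradicts soundness. \eop

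\paragraph{Reduction to prediction:}
Suppose that $S$ has traffic at most $N\tau/(100R)$. For each large $m$ we define a predictor $S_m$ for the prefix $y^0$ followed by one phase of size $m$. It runs the probe algorithm of $S$, ignores the claims, and uses the proposals as predictions. It passes each input bit to $S$ as the actual output $\dot y_k$, with credit 0. The only exception is the first cycle of each test in the new phase. There it passes the complement of the proposal of $S$. These cycles can be recognized from the cycle number, so $S_m$ needs no extra probes and only $O(1)$ extra register bits.

The exception changes no operand, and hence no $F_v$. By Lemma 6 and induction over the tests, the string passed to $S$ remains a prefix of an element of $\cal Y$, and $S_m$ outputs the first bit of $F_v$ at the start of the test of every task $v$. This holds for every body. So whichever task is planted, $S_m$ never errs in the first cycle of its test. That contradicts Lemma 5, and we have proved the following.

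\paragraph{Theorem 2 (best vote):}
{\it For every universal machine $U$ there are constants $c_0$ and $c>0$ with the following property. Let outputs and credits be binary and the horizon bounded. Let $l\geq c_0$, $t\geq c_0l$, and let $l_P$ be sufficiently large. If $S$ is sound and $S\succeq^cp$ for all $p\in P_{lt}(l_P)$, then $S$ does not have traffic at most $c\,2^lt$. In particular, no machine with amortized time $(c/7)\,2^lt$ computes $S$, whatever its size and setup time.}

\medskip\noindent
The agent \AItl\ is such a system and takes $O(2^lt)$ steps per cycle \cite{Hut00}. Under these conditions its cycle time is therefore optimal up to a constant factor.

\section{Outlook \& Discussion}\label{secOut}

\paragraph{Limitations and open questions:}
\begin{itemize}
\item A phase lasts more than $2^{N\tau}$ cycles. Like the guarantee of \AItl, our theorems concern all cycles of an unbounded life. They do not exclude savings for realistic lifetimes.
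\item Theorem 1 concerns regret which vanishes. If an average regret $\varepsilon$ is tolerated, then (\ref{gap}) with smaller $N$ and $\tau$ gives only the lower bound $\Omega(\min\{2^lt,\log(1/\varepsilon)\})$ for small $\varepsilon$. We do not know the true dependence on $\varepsilon$.
\item Theorem 2 uses histories which $S$ would not produce itself, as the definition of $\succeq^c$ permits. We have not proved it for unbounded horizons. Theorem 1 involves no horizon and concerns the errors which the system really makes.
\item We say nothing about the optimal setup time of \AItl.
\end{itemize}

\paragraph{Remarks:}
\begin{itemize}
\item Traffic is measured in bits. For a random access machine whose word length $\beta$ grows with the lifetime, the bound reads $\Omega(2^lt/\beta)$ memory accesses per cycle.
\item The specialists read $\tau$ from the header and rely on the clock for other inputs. One may prefer programs which obey the time bound on their own. Then round $\tau$ down to a power of 2 and include its exponent in the parameter. This costs $O(\log\log t)$ bits. Both lower bounds then hold with $l$ replaced by $l-O(\log\log t)$, provided that this is still at least $c_0$.
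\item The lower bounds grant the system free computation and full knowledge of the programs. Better theorem provers or cleverer program search therefore cannot avoid them.
\end{itemize}

\section{Conclusions}\label{secCon}

Incremental programs can be made to attend to different time scales of one input, and the memory traffic spent on one scale does not serve another. For clocked programs and an unbounded lifetime, this fixes the cost of vanishing regret in sequence prediction at $\Theta(2^lt)$ steps per cycle. Under the conditions of Theorem 2, sound dominance in the effective intelligence order has the same cost. In both cases, running all the programs is within a constant factor of the best possible method.

\addcontentsline{toc}{section}{Literature}
\renewcommand{\refname}{Literature}
\begin{thebibliography}{SWXZ22}\parskip=0ex

\bibitem[Aan74]{Aan74} S.~O. Aanderaa. On $k$-tape versus $(k-1)$-tape real time computation. In {\it Complexity of Computation}, SIAM-AMS Proceedings 7, 1974.

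\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. {\it SIAM J. Comput.} 32, 2002.

\bibitem[Blu94]{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. {\it SIAM J. Comput.} 23, 1994.

\bibitem[BY13]{BY13} J.~Bourgain and A.~Yehudayoff. Expansion in ${\rm SL}_2(\mathbb R)$ and monotone expanders. {\it Geom. Funct. Anal.} 23, 2013.

\bibitem[CA69]{CA69} S.~A. Cook and S.~O. Aanderaa. On the minimum computation time of functions. {\it Trans. Amer. Math. Soc.} 142, 1969.

\bibitem[CG88]{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\it SIAM J. Comput.} 17, 1988.

\bibitem[CL06]{CL06} N.~Cesa-Bianchi and G.~Lugosi. {\it Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[GDP73]{GDP73} S.~I. Gelfand, R.~L. Dobrushin and M.~S. Pinsker. On the complexity of coding. In {\it 2nd International Symposium on Information Theory}, 1973.

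\bibitem[HK16]{HK16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In {\it STOC}, 2016. arXiv:1504.02089.

\bibitem[Hut00]{Hut00} M.~Hutter. A theory of universal artificial intelligence based on algorithmic complexity. arXiv:cs/0004001, 2000.

\bibitem[Hut02]{Hut02} M.~Hutter. The fastest and shortest algorithm for all well-defined problems. {\it Int. J. Found. Comput. Sci.} 13, 2002. arXiv:cs/0206022.

\bibitem[Hut09]{Hut09} M.~Hutter. Open problems in universal induction \& intelligence. {\it Algorithms} 2, 2009. arXiv:0907.0746.

\bibitem[INW94]{INW94} R.~Impagliazzo, N.~Nisan and A.~Wigderson. Pseudorandomness for network algorithms. In {\it STOC}, 1994.

\bibitem[LW94]{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. {\it Inform. and Comput.} 108, 1994.

\bibitem[Ors10]{Ors10} L.~Orseau. Optimality issues of universal greedy agents with static priors. In {\it ALT}, 2010.

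\bibitem[PD06]{PD06} M.~P\u atra\c scu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. {\it SIAM J. Comput.} 35, 2006.

\bibitem[PT11]{PT11} M.~P\u atra\c scu and M.~Thorup. Don't rush into a union: take time to find your roots. In {\it STOC}, 2011. arXiv:1102.1783.

\bibitem[Spi96]{Spi96} D.~A. Spielman. Linear-time encodable and decodable error-correcting codes. {\it IEEE Trans. Inform. Theory} 42, 1996.

\bibitem[SWXZ22]{SWXZ22} V.~Srinivas, D.~P. Woodruff, Z.~Xu and S.~Zhou. Memory bounds for the experts problem. In {\it STOC}, 2022. arXiv:2204.09837.

\end{thebibliography}
\end{document}
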